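\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tH}{\tilde{\mathcal{H}}}
\newcommand{\fH}{f_{\mathcal{H}}}
\newcommand{\tfH}{\tilde f_{\mathcal{H}}}
\newcommand{\tb}{\tilde\beta_{\mathcal{H}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{When Does Regularity Save Random Fourier Features?\\
Sharp Counts from Fourier Restriction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regularity condition $\fH=L^rg$ has been proposed as a way to reduce, from $n$ to $n^{1/(2r)}$, the number of random Fourier features needed for the $O(1/\sqrt n)$ learning rate with a Lipschitz loss. We ask for which input distributions this saving occurs, and show that the answer is a Fourier restriction property. For every input distribution, we determine the worst-case approximation error over shift-invariant kernels, up to absolute constants, through the best constant in a weighted restriction inequality. We then derive sharp feature counts for the class of convex Lipschitz losses. For $r=1$, the necessary and sufficient number of features is, up to a factor $n^{o(1)}$, $n^{1/2}$ for uniform inputs in a ball, $n^{3/5}$ on the two-dimensional sphere, $n^{2/3}$ on the circle, and $n$ on the surface of a cube. Thus the count $n^{1/(2r)}$ stated by Li (2022) is false in general, but it holds up to logarithms for every bounded density with bounded support. For such densities and for spheres, we also reduce the best known feature count for ridge regression by a polynomial factor.
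\end{abstract}

\section{Introduction}
Kernel methods are flexible and well understood, but their $n\times n$ Gram matrix makes them expensive on large samples. The random Fourier features (RFFs) of \citet{rr07} replace a shift-invariant kernel by a linear model built from $s$ frequencies, drawn independently from the spectral measure. The main theoretical problem is to find the smallest $s$ that preserves the accuracy of the kernel method.

For Lipschitz losses, about $n$ features guarantee the $O(1/\sqrt n)$ rate \citep{rr08,bach17,li21}. Fewer suffice under leverage score sampling \citep{bach17,sun18,li21}, but the scores must first be computed. \citet{li22} proposed to keep the plain sampling scheme and to use the regularity condition $\fH=L^rg$ with $r\in[1/2,1]$, where $L$ is the integral operator of the kernel. That paper states that $s$ features approximate such a target with error about $s^{-r}$, so that about $n^{1/(2r)}$ features suffice, whatever the kernel and the input distribution. The estimates of \citet{rudi17} for the squared loss give less: they contain an extra power of the effective dimension, which can cancel the whole benefit of regularity. This factor is still present in the more recent analyses of \citet{wf24} and \citet{wang26}.

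These regularity arguments treat the features as arbitrary bounded functions and do not use the fact that they are plane waves. We therefore ask: \emph{for which input distributions do plain RFFs benefit from the regularity of the target, for all shift-invariant kernels, and by how much?} The answer ranges over the whole interval between the two predictions above. Our contributions are as follows.
\begin{itemize}
\item Theorem~\ref{thm:char} characterizes the worst-case approximation error for every input distribution. Its upper and lower bounds differ by an absolute constant.
\item Theorems~\ref{thm:approx} and~\ref{thm:exp} replace the effective dimension $d(\lambda)$ in the extra factor by $d(\lambda)^{\vartheta}$, where $\vartheta$ depends only on the input distribution. We obtain $\vartheta=0$ for bounded densities, $1/q$ for $L_q$ densities, $1/2$ on the circle and $1/3$ on $\Sp^2$. The main observation is that leverage scores obey a fractal growth condition in frequency space, so that weighted restriction estimates apply to them.
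\item Theorem~\ref{thm:lower} shows that these exponents are sharp, already for binary labels and one fixed convex Lipschitz margin loss. It applies to every predictor in the span of the features.
\item Corollaries~\ref{cor:lip} and~\ref{cor:ridge} give the resulting feature counts for Lipschitz losses (Table~\ref{tab}) and for ridge regression.
\end{itemize}

\section{Background}
\subsection{Supervised Learning with Kernels}
Let $(x_j,y_j)_{j=1}^n$ be independent copies of $(x,y)$, where $x\in\R^D$ has distribution $P_x$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of the real space $L_2(P_x)$. The risk of $f$ under a loss $l$ is $\mathcal R(f)=\E\, l(y,f(x))$. Given a kernel $k$ with reproducing kernel Hilbert space $\cH$, we assume that $\mathcal R$ has a minimizer $\fH$ over $\cH$. The excess risk of $f$ is $\mathcal R(f)-\mathcal R(\fH)$.

\subsection{Random Fourier Features}
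By Bochner's theorem, the real continuous shift-invariant kernels with $k(x,x)=1$ are the functions
\begin{equation}\label{eq:bochner}
k(x,x')=\int\cos\big(v^\top(x-x')\big)\,dp(v),
\end{equation}
where $p$ is a probability measure on $\R^D$. Write $\cos_v(x)=\cos(v^\top x)$ and $\sin_v(x)=\sin(v^\top x)$. Plain RFF draws $v_1,\dots,v_s$ independently from $p$ and uses
\[
\phi_s=s^{-1/2}(\cos_{v_i},\sin_{v_i})_{i=1}^s,\qquad \tH=\{\phi_s^\top\beta:\beta\in\R^{2s}\}.
\]
We count each pair as one feature. Replacing $v$ by $-v$ changes neither the kernel nor the model, so $p$ need not be symmetric. The RFF estimator is $\tilde f^\lambda=\phi_s^\top\tilde\beta^\lambda$, where
\[
\tilde\beta^\lambda=\argmin_\beta\ \frac1n\sum_{j=1}^n l\big(y_j,\phi_s(x_j)^\top\beta\big)+\lambda\|\beta\|_2^2 .
\]
As in \citet{bach17} and \citet{li22}, we compare it with the ridge approximation $\tfH=\phi_s^\top\tb$ of the target,
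\begin{equation}\label{eq:ridge}
\tb=\argmin_\beta\ \|\phi_s^\top\beta-\fH\|^2+\lambda\|\beta\|_2^2 .
\end{equation}

\subsection{Integral Operator \& Leverage Scores}
For $g\in L_2(P_x)$, let $\hat g(v)=\int e^{\mathrm iv^\top x}g(x)\,dP_x(x)$. Bounds on $\hat g$ in terms of $\|g\|$ are called Fourier extension estimates or, in their dual form, restriction estimates. They enter our problem through the operators
\[
A_v=\cos_v\otimes\cos_v+\sin_v\otimes\sin_v,
\]
which satisfy $0\preceq A_v\preceq I$, $\Tr A_v=1$ and $\langle g,A_vg\rangle=|\hat g(v)|^2$. The integral operator of $k$ is $L=\E A_v$, and its RFF approximation is $L_s=\frac1s\sum_iA_{v_i}$. The effective dimension is $d(\lambda)=\Tr[L(L+\lambda I)^{-1}]\le1/\lambda$.

For any list $V=(v_1,\dots,v_m)$ of frequencies, with repetitions allowed, put $A_i=A_{v_i}$ and $S=\sum_iA_i$. The leverage scores of the list at level $t\ge1$, and their total, are
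\[
\tau_i=\Tr[A_i(S+tI)^{-1}]\in(0,1],\qquad d_V=\sum_{i=1}^m\tau_i .
\]

\section{Main Results}
We first characterize the approximation error and then turn to learning rates. Throughout, $s\ge2$, and we use the following assumptions.
\begin{itemize}
\item[A.1] The kernel has the form \eqref{eq:bochner}.
\item[A.2] The loss $l(y,\cdot)$ is nonnegative, convex and $M$-Lipschitz.
\item[A.3] $\fH=L^rg$ for some $r\in[1/2,1]$ and $\|g\|\le R$.
\end{itemize}

\subsection{Approximation under an Arbitrary Input Distribution}
A simple example shows that the input distribution matters.

\begin{example}\label{ex}
Take the periodic spline kernel $k(x,x')=\sum_{j\ge1}p_j\cos(j(x-x'))$ with $p_j=6/(\pi j)^2$. If $P_x$ is uniform on $[0,2\pi]$, the features are orthogonal, and
\[
\E\dist(Lg,\tH)^2\le\|g\|^2\max_jp_j^2(1-p_j)^s\le\|g\|^2s^{-2}.
\]
Now move half of the mass of $P_x$ to the point $0$. Take $g=2\cdot\mathbf 1_{\{0\}}$, so that $Lg=\sum_jp_j\cos_j$. Let $J$ be the set of sampled frequencies, and let $\mu=\sum_{j\notin J}p_j\ge c/|J|$. If $f\in\tH$ has cosine coefficients $p_j-e_j$ for $j\in J$, the Cauchy--Schwarz inequality gives
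\[
\|Lg-f\|^2\ge\frac12\Big(\mu+\sum_{j\in J}e_j\Big)^2+\frac14\sum_{j\in J}e_j^2\ge\frac{\mu^2}{2+4|J|}\ge\frac{c'}{|J|^3}.
\]
Moreover, $\E|J|\le\sum_j\min(1,sp_j)\le C\sqrt s$. With probability at least $1/2$, the error is therefore at least of order $s^{-3/4}$, although $r=1$.
\end{example}

The loss arises because many features correlate with the same function $g$, while none of them can be replaced by the others. We now show that this is the only obstruction. Define the worst-case error of $P_x$ by
\[
\mathcal E_r(s)^2=\sup_{p}\ \sup_{\|g\|\le1}\ \E\dist(L^rg,\tH)^2,
\]
where $p$ ranges over all probability measures on $\R^D$. For a list $V$, let $\Pi_i$ be the projection onto the orthogonal complement of $\{\cos_{v_j},\sin_{v_j}:j\ne i\}$. Let $\Gamma_r(m)$ be the least $\Gamma\ge0$ such that
\begin{equation}\label{eq:gamma}
\sum_{i=1}^mA_i\Pi_iA_i\preceq\Gamma\,S^{2-2r}\qquad\text{for all lists of length }m,
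\end{equation}
with the convention $S^0=I$. This constant involves no kernel and no randomness.

\begin{theorem}\label{thm:char}
Let $P_x$ be any probability measure on $\R^D$, let $r\in[1/2,1]$, and put $m=\lfloor s/2\rfloor+1$. Then
\[
\tfrac1{40}\,\Gamma_r(m)\,s^{-2r}\ \le\ \mathcal E_r(s)^2\ \le\ 4\,\Gamma_r(m)\,s^{-2r}.
\]
\end{theorem}

So the error $O(s^{-r})$ holds uniformly over kernels if and only if $\Gamma_r$ is bounded. The left side of \eqref{eq:gamma} is at most $S$, which gives $\Gamma_r(m)\le m^{2r-1}$. When this bound is attained in order, the error is $s^{-1/2}$ and regularity is of no use. For $r=1$, \eqref{eq:gamma} is the weighted restriction inequality
\[
\sum_i\delta_i^2\,|\hat g(v_i)|^2\le\Gamma\|g\|^2,
\]
where $\delta_i$ is the distance from the wave $\cos(v_i^\top x-\arg\hat g(v_i))$ to the span of the other features.

\subsection{$O(1/\sqrt n)$ Learning Rate}
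Learning also requires control of the coefficients. We therefore use leverage scores in place of the weights $\delta_i^2$.

\begin{defn}\label{def}
An exponent $\vartheta\in[0,1]$ is \emph{admissible} for $P_x$ if there are numbers $1\le K_s=s^{o(1)}$ such that, for every list of length at most $s$, every level $t\ge1$ and every $g\in L_2(P_x)$,
\[
\sum_i\tau_i|\hat g(v_i)|^2\le K_s\,d_V^{\vartheta}\,\|g\|^2 .
\]
\end{defn}

The exponent $1$ is always admissible, with $K_s=1$.

\begin{theorem}\label{thm:approx}
Assume A.1 and A.3, and let $\vartheta$ be admissible. For every $\lambda\ge1/s$, the solution of \eqref{eq:ridge} satisfies
\[
\E\|\tfH-\fH\|^2\le2R^2\lambda^{2r}\left(1+\frac{8\,\big(K_s\,d(\lambda)^\vartheta\big)^{2r-1}}{s\lambda}\right),
\qquad \E\|\tb\|_2^2\le2R^2 .
\]
\end{theorem}

\begin{theorem}\label{thm:exp}
Let $P_x$ have bounded support. The following exponents are admissible, with constants depending only on $P_x$ and, in (c), on $\epsilon$.
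\begin{itemize}
\item[(a)] $\vartheta=1/q$ with $K_s=C\log^Ds$, if $P_x$ has a density in $L_q(\R^D)$, where $1<q\le\infty$.
\item[(b)] $\vartheta=1/2$ with $K_s=C\log s$, if $P_x$ has a bounded density on the circle $\Sp^1$.
\item[(c)] $\vartheta=1/3$ with $K_s\le C_\epsilon s^\epsilon$ for all $\epsilon>0$, if $P_x$ has a bounded density on $\Sp^2$.
\item[(d)] $\vartheta=2/(D+1)$ with $K_s=C\log^Ds$, if $P_x$ has a bounded density on $\Sp^{D-1}$, where $D\ge2$.
\end{itemize}
\end{theorem}

Nothing is assumed about the spectral measure, which may be singular, anisotropic or heavy-tailed. The proof rests on Lemma~\ref{lma:fractal}: if the inputs lie on a $\gamma$-dimensional set, the frequencies in a ball of radius $\rho\ge1$ carry total leverage at most $\rho^\gamma$, up to logarithms. For $\Sp^2$, this is the hypothesis of the weighted restriction theorem that \citet{du21} proved in their work on Falconer's distance problem.

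\begin{cor}\label{cor:lip}
Assume A.1--A.3, let $\vartheta$ be admissible, and take $\lambda=M/(R\sqrt n)$. Then
\[
\E\,\mathcal R(\tilde f^\lambda)-\mathcal R(\fH)\le5MR\,s^{-r}\big(K_s\,d(1/s)^\vartheta\big)^{r-1/2}+\frac{4MR}{\sqrt n}.
\]
If $d(1/s)=O(s^{\alpha})$, which always holds for $\alpha=1$, the $O(1/\sqrt n)$ rate is attained with
\begin{equation}\label{eq:count}
s=n^{\frac1{2r-\alpha\vartheta(2r-1)}+o(1)} .
\end{equation}
\end{cor}
\begin{proof}
Condition on the features and apply Lemma~\ref{lma:learn}(i), comparing with the solution of \eqref{eq:ridge} at ridge level $1/s$. The expected excess risk is at most $M\E\|\tfH-\fH\|+\lambda\E\|\tb\|_2^2+2M^2/(\lambda n)$. Now use Theorem~\ref{thm:approx} and $d(1/s)\ge1/2$.
\end{proof}

Corollary~\ref{cor:lip} covers support vector machines and logistic regression. To show that it is sharp under A.2 even for binary labels, we use the loss
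\[
l_0(y,z)=1-yz+\Phi(z),\qquad \Phi(z)=\int_0^{|z|}\frac{du}{1+\max\{0,\log(1/u)\}},\qquad y\in\{-1,1\}.
\]
As a function of the margin $yz$, it is positive, convex, nonincreasing and $2$-Lipschitz. Its derivative at $0$ is $-1$, so it is classification-calibrated \citep{bjm06}.

\begin{theorem}\label{thm:lower}
Let $P_x$ and $\vartheta$ be as in any row of Table~\ref{tab}, or let $P_x$ be uniform on $\Sp^{D-1}$, $D\ge2$, with $\vartheta=1/D$. There is $c>0$, depending only on $P_x$, with the following property. For all $r\in[1/2,1]$, $\alpha\in(0,1]$ and $s\ge2$, there exist
\begin{itemize}
\item a kernel satisfying A.1, with $d(\lambda)\le3\lambda^{-\alpha}$ for all $\lambda\le1$, and
\item a distribution of binary labels for which the loss $l_0$ satisfies A.3 with $R=1$,
\end{itemize}
such that, with probability at least $1/2$ over the features, every $f\in\tH$ obeys
\[
\|f-\fH\|_{L_1(P_x)}\ge\frac{c\,s^{-r+\alpha\vartheta(r-1/2)}}{\sqrt{\log s}},\qquad
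\mathcal R(f)-\mathcal R(\fH)\ge\frac{c\,s^{-r+\alpha\vartheta(r-1/2)}}{\log^3s}.
\]
\end{theorem}

The first inequality also bounds the excess risk under the absolute loss with responses $y=\fH(x)$. For every row of the table, \eqref{eq:count} is thus both sufficient and necessary in the worst case over kernels and losses, and no other training algorithm can reduce it. In the fourth row, admissibility follows from Theorem~\ref{thm:exp}(a) by letting $q\uparrow1/\vartheta$ and using $d_V\le s$. In particular, every exponent in $[0,1]$ occurs.

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
\textsc{input distribution} & $\vartheta$ & \textsc{features}, $\alpha=1$ & $r=\alpha=1$\\
\midrule
bounded density, bounded below on some ball & $0$ & $n^{1/(2r)}$ & $n^{1/2}$\\
uniform on $\Sp^2$ & $1/3$ & $n^{3/(4r+1)}$ & $n^{3/5}$\\
uniform on $\Sp^1$ & $1/2$ & $n^{2/(2r+1)}$ & $n^{2/3}$\\
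density $\propto x^{-\vartheta}$ on $(0,1)$, with $0<\vartheta<1$ & $\vartheta$ & $n^{1/(2r-\vartheta(2r-1))}$ & $n^{1/(2-\vartheta)}$\\
mixed first coordinate & $1$ & $n$ & $n$\\
\bottomrule
\end{tabular}
\caption{Necessary and sufficient numbers of plain RFFs for the $O(1/\sqrt n)$ rate, up to $n^{o(1)}$. All supports are bounded. A coordinate is \emph{mixed} if its law has an atom and dominates a positive multiple of Lebesgue measure on some interval. The uniform distribution on the surface of a cube in dimension $D\ge2$ is an example.}\label{tab}
\end{table}

\subsubsection{Comparison with Existing Results}
Theorems~1 and~3 of \citet{li22}, in the arXiv numbering, assert what would be the case $\vartheta=0$ for all $P_x$. With $B=L+\lambda I$ and $\|\Delta\|\le1/2$, the proof bounds $\|B^{-1/2}(I+\Delta)^{-1}B^{-1/2}\fH\|$ by $2\|B^{-1}\fH\|$. This step is valid when $B$ and $\Delta$ commute, but not in general. The features $\sqrt2\cos(v^\top x+b)$ with a uniform phase $b$ satisfy the assumptions of that paper and lie in $\tH$. Hence Example~\ref{ex} contradicts its approximation bound, and Theorem~\ref{thm:lower} contradicts its risk bound for every $r>1/2$ (fix a large $s$ and let $n\to\infty$). For bounded densities, Corollary~\ref{cor:lip} proves the predicted count up to logarithms.

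The computational error estimate of \citet{rudi17} corresponds, up to logarithms, to Theorem~\ref{thm:approx} with $\vartheta=1$. For $\alpha=1$ it yields $n$ features for every $r$, as do the bounds of \citet{li21}. The first four rows of Table~\ref{tab} improve on this polynomially when $r>1/2$. The improvement is not a function of the dimension of the data: for $r=1$, the circle needs $n^{2/3}$ features and the boundary of a square needs $n$.

The Fourier structure of the features has been used before, for other purposes. \citet{avron17,avron19} bound leverage functions in order to design sampling distributions. \citet{ming26} prove approximation rates for frequency distributions tailored to a smoothness class. We know of no earlier use of restriction theory to count random features.

\subsection{Refined Learning Rate}
Theorem~\ref{thm:approx} also reduces the cost of fast rates under the squared loss.

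\begin{cor}\label{cor:ridge}
Let $l(y,z)=(y-z)^2$, let $\E[y\mid x]=\fH(x)$, and suppose that the conditional variance of $y$ is bounded. Assume A.1, A.3 and $d(\lambda)=O(\lambda^{-\alpha})$ with $\alpha\in(0,1]$, and let $\vartheta$ be admissible. For any $\epsilon>0$, the choices
\[
\lambda=n^{-\frac1{2r+\alpha}},\qquad s=\Big\lceil n^{\frac{1+\alpha\vartheta(2r-1)}{2r+\alpha}+\epsilon}\Big\rceil
\]
give $\|\tilde f^\lambda-\fH\|^2=O\big(n^{-2r/(2r+\alpha)}\big)$ in probability.
\end{cor}

\subsubsection{Comparison with Existing Results}
For the same estimator and rate, the plain sampling count of \citet{rudi17} and \citet{wang26} is $n^{(1+\alpha(2r-1))/(2r+\alpha)}$ up to logarithms. \citet{wf24} obtain this count for quantile regression. Corollary~\ref{cor:ridge} is polynomially better whenever $r>1/2$ and $\vartheta<1$, and it needs no compatibility condition on the leverage function. For bounded densities the exponent drops to $1/(2r+\alpha)$, which is the exponent in the general bound for uniform Nystr\"om sampling \citep{rudi15}. For $r=\alpha=1$, it is $1/3$ in place of $2/3$.

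\section{Conclusion}
The benefit that plain RFFs draw from a regular target is governed by a restriction inequality for the input distribution. The benefit is complete for bounded densities, partial on spheres, and absent on the surface of a cube. Several limitations remain. The constants in Theorems~\ref{thm:exp} and~\ref{thm:lower} depend on the dimension. For $\Sp^{D-1}$ with $D\ge4$, we only place the sharp exponent between $1/D$ and $2/(D+1)$. Finally, the kernel in Theorem~\ref{thm:lower} depends on $s$, and the theorem concerns the whole class of convex Lipschitz losses. A particular kernel or loss, including the hinge or logistic loss, may need fewer features.

\begin{thebibliography}{99}\small
\bibitem[Avron et~al.(2017)]{avron17} H.~Avron, M.~Kapralov, C.~Musco, C.~Musco, A.~Velingker, and A.~Zandieh. Random Fourier features for kernel ridge regression: Approximation bounds and statistical guarantees. \emph{ICML}, 2017.
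\bibitem[Avron et~al.(2019)]{avron19} H.~Avron, M.~Kapralov, C.~Musco, C.~Musco, A.~Velingker, and A.~Zandieh. A universal sampling method for reconstructing signals with simple Fourier transforms. \emph{STOC}, 2019.
\bibitem[Bach(2017)]{bach17} F.~Bach. On the equivalence between kernel quadrature rules and random feature expansions. \emph{JMLR}, 18, 2017.
\bibitem[Bartlett et~al.(2006)]{bjm06} P.~Bartlett, M.~Jordan, and J.~McAuliffe. Convexity, classification, and risk bounds. \emph{JASA}, 101, 2006.
\bibitem[Bhatia(1997)]{bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem[Cohen et~al.(2015)]{cohen15} M.~Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford. Uniform sampling for matrix approximation. \emph{ITCS}, 2015.
\bibitem[Du et~al.(2021)]{du21} X.~Du, L.~Guth, Y.~Ou, H.~Wang, B.~Wilson, and R.~Zhang. Weighted restriction estimates and application to Falconer distance set problem. \emph{Amer. J. Math.}, 143, 2021. arXiv:1802.10186.
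\bibitem[Landau and Pollak(1962)]{lp62} H.~Landau and H.~Pollak. Prolate spheroidal wave functions, Fourier analysis and uncertainty III. \emph{Bell Syst. Tech. J.}, 41, 1962.
\bibitem[Li(2022)]{li22} Z.~Li. Sharp analysis of random Fourier features in classification. \emph{AAAI}, 2022. arXiv:2109.10623.
\bibitem[Li et~al.(2021)]{li21} Z.~Li, J.-F. Ton, D.~Oglic, and D.~Sejdinovic. Towards a unified analysis of random Fourier features. \emph{JMLR}, 22, 2021.
\bibitem[Ming and Yu(2026)]{ming26} P.~Ming and H.~Yu. Spectral convergence of random feature method in multiple dimensions. arXiv:2609.03401, 2026.
\bibitem[Mourtada and Rosasco(2022)]{mr22} J.~Mourtada and L.~Rosasco. An elementary analysis of ridge regression with random design. \emph{C. R. Math.}, 360, 2022.
\bibitem[Rahimi and Recht(2007)]{rr07} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. \emph{NIPS}, 2007.
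\bibitem[Rahimi and Recht(2008)]{rr08} A.~Rahimi and B.~Recht. Weighted sums of random kitchen sinks. \emph{NIPS}, 2008.
\bibitem[Rudi et~al.(2015)]{rudi15} A.~Rudi, R.~Camoriano, and L.~Rosasco. Less is more: Nystr\"om computational regularization. \emph{NIPS}, 2015.
\bibitem[Rudi and Rosasco(2017)]{rudi17} A.~Rudi and L.~Rosasco. Generalization properties of learning with random features. \emph{NIPS}, 2017.
\bibitem[Salem and Zygmund(1954)]{sz54} R.~Salem and A.~Zygmund. Some properties of trigonometric series whose terms have random signs. \emph{Acta Math.}, 91, 1954.
\bibitem[Shalev-Shwartz and Ben-David(2014)]{ssbd} S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.
\bibitem[Stein(1993)]{stein} E.~M. Stein. \emph{Harmonic Analysis}. Princeton University Press, 1993.
\bibitem[Sun et~al.(2018)]{sun18} Y.~Sun, A.~Gilbert, and A.~Tewari. But how does it work in theory? Linear SVM with random features. \emph{NeurIPS}, 2018.
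\bibitem[Tao(1999)]{tao99} T.~Tao. The Bochner--Riesz conjecture implies the restriction conjecture. \emph{Duke Math. J.}, 96, 1999.
\bibitem[Tropp(2015)]{tropp} J.~Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 8, 2015.
\bibitem[Wang(2026)]{wang26} C.~Wang. On the optimality of random features under general conditions: Misspecified cases and robust learning. arXiv:2610.18333, 2026.
\bibitem[Wang and Feng(2024)]{wf24} C.~Wang and X.~Feng. Optimal kernel quantile learning with random features. \emph{ICML}, 2024.
\end{thebibliography}

\appendix
\section{Notation \& Preliminaries}
The letters $c,C$ denote positive constants that may depend on $P_x$ and may change from line to line. For an operator, $\|\cdot\|$ is the operator norm. The maps $X\mapsto X^a$ for $a\in[0,1]$, and $X\mapsto X(X+tI)^{-1}$ for $t>0$, are operator monotone and operator concave on positive operators \citep[Chapter V]{bhatia}. In particular, they satisfy Jensen's inequality.

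It suffices to prove the upper bounds in Theorems~\ref{thm:char} and~\ref{thm:approx} for targets $Lh$, that is, for $g=L^{1-r}h$. Indeed, $L^r$ vanishes on $\ker L$, the closure of the range of $L^{1-r}$ contains $(\ker L)^\perp$, and the quantities to be bounded are continuous in $g$.

For $t>0$, let $Q_t(X)=t(X+tI)^{-1}$, and let $Q_0(X)$ be the projection onto $\ker X$. Then $0\preceq Q_t(X)\preceq I$, and $Q_t(X)$ decreases as $X$ increases. For a list $V$, set
\[
W_t(V)=\sum_iA_i\,Q_t(S-A_i)\,A_i\preceq S .
\]
Note that $W_0(V)$ is the left side of \eqref{eq:gamma}.

\section{Random Fourier Features Approximation of $\fH$}
The next lemma combines sample splitting with exchangeability. Exchangeability is used in a similar way by \citet{cohen15} and \citet{mr22}.

\begin{lma}\label{lma:loo}
Let $\lambda\ge0$, $t=s\lambda$ and $m=\lfloor s/2\rfloor+1$. Put $W=\E\,W_t(v_1,\dots,v_m)$, where the $v_i$ are independent with law $p$. For all $h\in L_2(P_x)$,
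\[
\big(\E\|Q_t(sL_s)Lh\|^2\big)^{1/2}\le\lambda^r\|L^{1-r}h\|+\frac2s\,\langle h,Wh\rangle^{1/2}.
\]
\end{lma}
\begin{proof}
Write $Q=Q_t(sL_s)$. Split $\{1,\dots,s\}$ into two sets $I_1,I_2$, each of size $m-1$ or $m$. Then
\[
Lh=L_sh+\frac{Z_1+Z_2}s,\qquad Z_j=\sum_{i\in I_j}(L-A_i)h .
\]
Since $\lambda z/(z+\lambda)\le\lambda^rz^{1-r}$ for $z>0$, we have $\|QL_sh\|\le\lambda^r\|L_s^{1-r}h\|$. Jensen's inequality for the power $2-2r\in[0,1]$ gives $\E\|L_s^{1-r}h\|^2\le\|L^{1-r}h\|^2$.

Let $S'$ be the sum of the $A_i$ over $m-1$ indices of $I_2$, and let $Q'=Q_t(S')$. Then $Q^2\preceq Q\preceq Q'$. Given $Q'$, the summands of $Z_1$ are independent and centered. With a fresh $v\sim p$, we obtain
\[
\E\|QZ_1\|^2\le\E\langle Z_1,Q'Z_1\rangle\le m\,\E\langle A_vh,Q'A_vh\rangle=\langle h,Wh\rangle .
\]
The last step holds because each of the $m$ terms of $W_t(v_1,\dots,v_m)$ has the law of $A_vQ'A_v$. The same bound holds for $Z_2$, and Minkowski's inequality completes the proof.
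\end{proof}

\section{Proof of Theorem~\ref{thm:char}}
\paragraph{Upper bound.} We have $\dist(Lh,\tH)=\|Q_0(sL_s)Lh\|$. For $t=0$, \eqref{eq:gamma} and Jensen's inequality give
\[
W\preceq\Gamma_r(m)\,\E S^{2-2r}\preceq\Gamma_r(m)(sL)^{2-2r}.
\]
Lemma~\ref{lma:loo} with $\lambda=0$ now yields $\E\dist(Lh,\tH)^2\le4\Gamma_r(m)s^{-2r}\|L^{1-r}h\|^2$.

\paragraph{Lower bound.} Fix a list of length $m$ and a function $h$. Draw weights $(p_1,\dots,p_m)$ from the Dirichlet$(1,\dots,1)$ distribution and let $L=\sum_ip_iA_i$. Generate the features by drawing $s$ indices with these probabilities, and let $n_i$ be the number of draws of index $i$. Let $\Pi$ be the projection onto $\tH^\perp$, and put $z_i=\Pi A_ih$.

Given the indices, the $z_i$ are fixed, and the weights are Dirichlet with parameters $a_i=1+n_i$. The formula for the second moments of this distribution, together with $2\le m\le s$, gives
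\[
\E\big[\dist(Lh,\tH)^2\mid\text{indices}\big]
=\frac{\|\sum_ia_iz_i\|^2+\sum_ia_i\|z_i\|^2}{(m+s)(m+s+1)}\ge\frac1{5s^2}\sum_i\|z_i\|^2 .
\]
If $n_i=0$, then $\Pi\succeq\Pi_i$. This event has probability $\E(1-p_i)^s=(m-1)/(m-1+s)\ge1/4$. Hence
\[
\E\dist(Lh,\tH)^2\ge\frac1{20s^2}\sum_i\langle h,A_i\Pi_iA_ih\rangle .
\]
On the other hand, we may condition on the weights and use the definition of $\mathcal E_r(s)$. Since $\E L=S/m$ and $m\ge s/2$, Jensen's inequality gives
\[
\E\dist(Lh,\tH)^2\le\mathcal E_r(s)^2\,\E\langle h,L^{2-2r}h\rangle\le2\,\mathcal E_r(s)^2s^{2r-2}\langle h,S^{2-2r}h\rangle .
\]
The last two displays show that \eqref{eq:gamma} holds with $\Gamma=40s^{2r}\mathcal E_r(s)^2$. \qed

\section{Proof of Theorem~\ref{thm:approx}}
Let $\fH=Lh$ with $\|L^{1-r}h\|\le R$, and let $t=s\lambda\ge1$. Solving \eqref{eq:ridge} gives $\fH-\tfH=Q_t(sL_s)Lh$, so Lemma~\ref{lma:loo} applies. We bound $W$ in two ways.

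First, $W\preceq mL\preceq sL$. Second, $A_i\preceq tI$ implies $S+tI\preceq2(S-A_i+tI)$, and so $Q_t(S-A_i)\preceq2t(S+tI)^{-1}$. The positive operator $A_i^{1/2}(S+tI)^{-1}A_i^{1/2}$ has trace $\tau_i$, and hence norm at most $\tau_i$. It follows that $W_t(V)\preceq2t\sum_i\tau_iA_i$. By Jensen's inequality,
\[
\E d_V\le\Tr[mL(mL+tI)^{-1}]\le d(\lambda).
\]
Definition~\ref{def} therefore gives $\|W\|\le2tK_s\E d_V^\vartheta\le2s\lambda K_sd(\lambda)^\vartheta$. Combining the two bounds by operator monotonicity,
\[
W\preceq\|W\|^{2r-1}W^{2-2r}\preceq2s\,\lambda^{2r-1}\big(K_sd(\lambda)^\vartheta\big)^{2r-1}L^{2-2r}.
\]
Inserting this in Lemma~\ref{lma:loo} and using $(a+b)^2\le2a^2+2b^2$ proves the first claim.

For the second claim, evaluate the objective \eqref{eq:ridge} at $\beta=\int\phi_sh\,dP_x$. This vector satisfies $\phi_s^\top\beta=L_sh$ and $\|\beta\|_2^2=\langle h,L_sh\rangle$. As $A_v^2\preceq A_v$ and $\|L\|\le1$,
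\[
\lambda\,\E\|\tb\|_2^2\le\E\|L_sh-Lh\|^2+\lambda\langle h,Lh\rangle\le(s^{-1}+\lambda)\langle h,Lh\rangle\le2\lambda R^2 .
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:exp}}
Fix a list of length at most $s$ and a level $t\ge1$. Let $\mathcal N(\rho)$ be the number of balls of radius $1/\rho$ needed to cover the support of $P_x$. The next lemma is a version, for leverage scores, of the time--bandwidth principle of \citet{lp62}.

\begin{lma}\label{lma:fractal}
For every $v_0\in\R^D$ and $\rho\ge1$,
\[
\sum_{i:\ \|v_i-v_0\|_2\le\rho}\tau_i\le C\,\mathcal N(\rho)\log^Ds .
\]
\end{lma}
\begin{proof}
Let $J$ be the set of indices in the sum, and put $S_J=\sum_{i\in J}A_i$ and $X=S_J(S_J+I)^{-1}$. Since $S+tI\succeq S_J+I$, we have $\sum_{i\in J}\tau_i\le\Tr X$. Also $X\preceq I$ and $X\preceq S_J$. For any finite-dimensional subspace $\mathcal U$, splitting the trace over $\mathcal U$ and $\mathcal U^\perp$ gives
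\[
\Tr X\le\dim\mathcal U+\sum_{i\in J}\big(\dist(\cos_{v_i},\mathcal U)^2+\dist(\sin_{v_i},\mathcal U)^2\big).
\]
Partition the support into $\mathcal N(\rho)$ cells, each inside a ball of radius $1/\rho$. Let $j=\lceil\log_2s\rceil+1$. Take $\mathcal U$ to be spanned by the functions $\cos_{v_0}$ and $\sin_{v_0}$, multiplied by the indicator of a cell and by a monomial of degree less than $j$. Then $\dim\mathcal U\le2\mathcal N(\rho)j^D$.

On a cell whose ball has center $x_0$, we have $|(v_i-v_0)^\top(x-x_0)|\le1$. The Taylor polynomial of degree $j-1$ thus approximates $e^{\mathrm i(v_i-v_0)^\top(x-x_0)}$ within $1/j!\le1/s$. Multiplying by $e^{\mathrm iv_0^\top x+\mathrm i(v_i-v_0)^\top x_0}$ and taking real and imaginary parts shows that each term of the last sum is at most $s^{-2}$.
\end{proof}

We next pass from sums to integrals. Fix a Schwartz function $\chi$ such that $\int\chi(\xi)e^{-\mathrm i\xi^\top x}d\xi=1$ on the support. Then $\hat g=\hat g*\chi$. Put $H(\xi)=\sum_i\tau_i|\chi(v_i-\xi)|$. For $2\le a<\infty$, two applications of H\"older's inequality give
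\begin{equation}\label{eq:sumint}
\sum_i\tau_i|\hat g(v_i)|^2\le d_V^{1-2/a}\Big(\sum_i\tau_i|\hat g(v_i)|^a\Big)^{2/a}\le C\,d_V^{1-2/a}\Big(\int|\hat g|^aH\Big)^{2/a}.
\end{equation}
Lemma~\ref{lma:fractal} implies
\begin{equation}\label{eq:H}
\|H\|_\infty\le C\log^Ds,\qquad \int_{B(\xi,\rho)}H\le C\,\mathcal N(\rho)\log^Ds\quad(\xi\in\R^D,\ \rho\ge1).
\end{equation}
For the first bound, sum over a covering of $\R^D$ by unit balls centered on a lattice and use the decay of $\chi$. For the second, write the integral as $\int|\chi(u)|\sum_i\tau_i\mathbf 1\{v_i\in B(\xi+u,\rho)\}\,du$. Both \eqref{eq:sumint} and \eqref{eq:H} remain valid for complex $g$, and when all sums are restricted to a subset of the indices.

\paragraph{Part (a).} Let $\varrho$ be the density, and define conjugate exponents by $1/a=1/2-1/(2q)$ and $1/a'=1/2+1/(2q)$. The Hausdorff--Young and H\"older inequalities give
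\[
\|\hat g\|_{L_a(\R^D)}\le C\|g\varrho\|_{L_{a'}(\R^D)}\le C\|\varrho\|_{L_q(\R^D)}^{1/2}\|g\| .
\]
Now use \eqref{eq:sumint}, the bound on $\|H\|_\infty$, and $1-2/a=1/q$.

\medskip
In the remaining parts, $P_x=\varrho\sigma$, where $\sigma$ is the uniform distribution on the sphere and $\varrho$ is bounded. Since $\|g\varrho\|_{L_2(\sigma)}\le C\|g\|$, we may keep the weights $\tau_i$, replace $g$ by $g\varrho$, and take $\hat g$ and $\|g\|$ with respect to $\sigma$. We choose $\chi$ for the whole sphere, and note that $\mathcal N(\rho)\le C\rho^{D-1}$.

\paragraph{Part (d).} Use \eqref{eq:sumint} with $a=2(D+1)/(D-1)$, the bound on $\|H\|_\infty$, and Lemma~\ref{lma:restr}(ii).

\paragraph{Part (b).} The best constant in $\sum_i\tau_i|\hat g(v_i)|^2\le\Lambda\|g\|^2$, over complex $g$, is the norm of the Gram matrix
\[
G_{ij}=\sqrt{\tau_i\tau_j}\,\hat\sigma(v_i-v_j).
\]
This Hermitian matrix is similar to $(\hat\sigma(v_i-v_j)\tau_j)_{ij}$, whose spectral radius is at most its largest absolute row sum. Decomposing a row into dyadic annuli and using Lemmas~\ref{lma:fractal} and~\ref{lma:restr}(i), we find
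\[
\|G\|\le C\sum_{j\ge0}2^{-j/2}\min\{d_V,\,2^j\log^2s\}\le C\,d_V^{1/2}\log s .
\]

\paragraph{Part (c).} Lemma~\ref{lma:restr}(iii) is local, while the frequencies can be arbitrarily far apart. We localize by a simple form of the separation argument of \citet{tao99}. Join $i$ and $j$ when $\|v_i-v_j\|_2\le s$, and call the connected components clusters. By Lemma~\ref{lma:restr}(i), the entries of $G$ between different clusters form a matrix of Frobenius norm at most $Cd_V/s$. This is at most $Cd_V^{1/3}$, because $d_V\le s$.

It remains to bound the diagonal block of a single cluster. Define $H$ using only that cluster. The cluster has diameter at most $s(s-1)$, so its $s$-neighborhood lies in a ball $B$ of radius $s^2$. Since $|\hat g|\le\|g\|$,
\[
\int_{\R^3\setminus B}|\hat g|^3H\le\|g\|^3\,s\int_{\|u\|_2>s}|\chi(u)|\,du\le C\|g\|^3 .
\]
By \eqref{eq:H}, the weight $H/(C\log^3s)$ satisfies the hypothesis of Lemma~\ref{lma:restr}(iii). Thus $\int_B|\hat g|^3H\le C_\epsilon s^\epsilon\|g\|^3$ for all $\epsilon>0$. Inequality \eqref{eq:sumint} with $a=3$ bounds the norm of the block by $C_\epsilon s^\epsilon d_V^{1/3}$. \qed

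\section{Proof of Theorem~\ref{thm:lower}}
We need many waves that are orthogonal on one part of the distribution and nearly constant on another. On the sphere, the construction adapts Knapp's classical cap example from restriction theory.

\begin{lma}\label{lma:knapp}
For each $(P_x,\vartheta)$ in Theorem~\ref{thm:lower}, there is a probability measure $\nu=wP_x$, with $w$ bounded, that has the following property. For every $N\ge1$, there are $2N$ frequencies of norm at most $CN$ and a set $\mathcal C$ such that
\begin{itemize}
\item[(i)] the functions $1,\sqrt2\cos_v,\sqrt2\sin_v$, over these frequencies, are orthonormal in $L_2(\nu)$;
\item[(ii)] $P_x(\mathcal C)\ge cN^{\vartheta-1}$, and $|v^\top(x-x')|\le1$ for these frequencies and all $x,x'\in\mathcal C$.
\end{itemize}
\end{lma}
\begin{proof}
Let $j=D-1$ for spheres and $j=1$ otherwise. In every case, the law of the first $j$ coordinates dominates a positive multiple of Lebesgue measure on a cube of some side $a$. Let $w$ be the density of the uniform distribution on this cube with respect to that law. Then $w$ is bounded, and (i) holds for any distinct frequencies $(2\pi/a)(z,0)$ with $z\in\{1,2,\dots\}^j$.

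In the non-spherical cases, take $z=1,\dots,2N$. Let $\mathcal C$ be the set of points whose first coordinate lies in an interval of length $a/(4\pi N)$. For the first, fourth and fifth rows of Table~\ref{tab}, respectively, place this interval inside the cube, with its left end at $0$, or around the atom.

For the sphere, let $b=\lceil(2N)^{1/D}\rceil$. Take $2N$ of the $b^D$ vectors $z$ with $z_1\le b^2$ and $z_2,\dots,z_{D-1}\le b$. Let $\mathcal C$ be the cap $\|x-e_1\|_2\le c_*/b$. On this cap, the first coordinate is within $c_*^2/(2b^2)$ of $1$, and the others are at most $c_*/b$ in absolute value. The phase condition therefore holds for a small constant $c_*$. Finally, $P_x(\mathcal C)\ge cb^{1-D}\ge cN^{1/D-1}$.
\end{proof}

\paragraph{The kernel.} Apply the lemma with $N=\lfloor s^\alpha\rfloor$, and name the frequencies $v_{i,+},v_{i,-}$ for $i\le N$. Draw independent uniform signs $\varepsilon_1,\dots,\varepsilon_N$. Let $p$ give mass $1/(8s)$ to each $v_{i,\varepsilon_i}$, and the remaining mass to $0$. The zero frequency contributes rank one to $L$. The others contribute rank at most $2N$ and trace $N/(8s)$. The effective dimension is subadditive, so for $\lambda\le1$,
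\[
d(\lambda)\le1+2N\min\{1,(s\lambda)^{-1}\}\le1+2N(s\lambda)^{-\alpha}\le3\lambda^{-\alpha}.
\]

\paragraph{The target.} Let $h=\mathbf 1_{\mathcal C}/P_x(\mathcal C)-w$. Then $\hat h(0)=0$ and $\|h\|^2\le CN^{1-\vartheta}$. For each of the $2N$ frequencies, (i) gives $\hat h(v)=\E[e^{\mathrm iv^\top x}\mid x\in\mathcal C]$, and (ii) gives $1/2\le\cos1\le|\hat h(v)|\le1$. Define
\[
\psi_{i,\pm}(x)=\cos\big(v_{i,\pm}^\top x-\arg\hat h(v_{i,\pm})\big),\qquad \eta=c_0\,s^{-r}N^{\vartheta(r-1/2)}.
\]
The functions $\psi_{i,\pm}$ do not depend on the signs. They are orthogonal in $L_2(\nu)$, with squared norm $1/2$. Our target is
\[
F=\frac{s\eta}{\sqrt N}\,Lh=\frac{\eta}{8\sqrt N}\sum_{i=1}^N|\hat h(v_{i,\varepsilon_i})|\,\psi_{i,\varepsilon_i}.
\]
Thus $F=L^rg$ with $g=s\eta N^{-1/2}L^{1-r}h$. Since $\langle h,Lh\rangle\le N/s$, H\"older's inequality in the eigenbasis of $L$ gives
\[
\|g\|\le\frac{s\eta}{\sqrt N}\,\|h\|^{2r-1}\langle h,Lh\rangle^{1-r}
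\le C\,\frac{s\eta}{\sqrt N}\,N^{(1-\vartheta)(r-1/2)}\Big(\frac Ns\Big)^{1-r}=Cc_0 .
\]
Fix $c_0\le1/4$ so that $\|g\|\le1/4$. Then $\|F\|_\infty\le\|F\|_{\cH}\le1/4$. Also $\|F\|_{L_1(\nu)}\le\|F\|_{L_2(\nu)}\le\eta$, and $c_0/s\le\eta\le1/4$.

\paragraph{Distance from the span.} Generate the features by drawing $s$ indices from $\{0,1,\dots,N\}$, independently of the signs. An index $i\ge1$ has probability $1/(8s)$ and produces $v_{i,\varepsilon_i}$, and the index $0$ produces the zero frequency. Let $U$ be the set of indices $i\ge1$ that are never drawn. As $\E(N-|U|)\le N/8$, we have $|U|\ge N/2$ with probability at least $3/4$. Consider the test function
\[
T=\sum_{i\in U}\varepsilon_i(\psi_{i,+}-\psi_{i,-})=\sum_{i\in U}(\psi_{i,\varepsilon_i}-\psi_{i,-\varepsilon_i}).
\]
It is orthogonal to $\tH$ in $L_2(\nu)$. If $|U|\ge N/2$, then $\int FT\,d\nu\ge\eta\sqrt N/64$.

We bound $T$ as in \citet{sz54}. Given $U$, Hoeffding's inequality gives $\mathbb P(|T(x)|>z)\le2e^{-z^2/(8N)}$ for each $x$. The function $T$ is $CN^2$-Lipschitz, and the support of $P_x$ has an $s^{-2}$-net of size at most $Cs^{2D}$. By a union bound, $|T|\le C\sqrt{N\log s}$ on the support with probability at least $3/4$. When both events occur, every $f\in\tH$ satisfies
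\begin{equation}\label{eq:l1}
\|f-F\|_{L_1(\nu)}\ge\frac{\int(F-f)T\,d\nu}{C\sqrt{N\log s}}\ge\frac{c_1\eta}{\sqrt{\log s}},
\end{equation}
where we may take $c_1\le1$. By averaging, some fixed choice of the signs makes \eqref{eq:l1} hold with probability at least $1/2$ over the features. Fix these signs. Since $w$ is bounded and $N\ge s^\alpha/2$, the first inequality of the theorem follows once we arrange that $\fH=F$.

\paragraph{The labels.} Define the labels by $\E[y\mid x]=\Phi'(F(x))$. Under $l_0$, the conditional risk of a prediction $z$ exceeds that of $F(x)$ by
\[
\Delta(x,z)=\Phi(z)-\Phi(F(x))-\Phi'(F(x))\,(z-F(x))\ge0 ,
\]
with equality only at $z=F(x)$. Hence $\fH=F$.

Let $b(x)=|F(x)|+\eta\le1/2$ and $\Lambda=2\log^2(e^2/\eta)\le C\log^2s$. The function $u\log^2(e^2/u)$ increases on $(0,1]$. So, for $0<|z|<2b(x)$,
\[
\Phi''(z)=\frac1{|z|\log^2(e/|z|)}\ge\frac1{\Lambda\,b(x)} .
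\]
Let $\kappa\in(0,1]$. The interval of radius $\kappa b(x)$ around $F(x)$ lies in $[-2b(x),2b(x)]$. As $\Phi'$ is nondecreasing, it follows that $|\Phi'(z)-\Phi'(F(x))|\ge\kappa/\Lambda$ outside this interval. Consequently, for all $z\in\R$,
\[
\Delta(x,z)\ge\frac\kappa\Lambda\big(|z-F(x)|-\kappa b(x)\big).
\]
Now use $\Delta\ge0$, $\int b\,d\nu\le2\eta$ and \eqref{eq:l1}, and take $\kappa=c_1/(4\sqrt{\log s})$. For every $f\in\tH$,
\[
\mathcal R(f)-\mathcal R(\fH)\ge\frac1{\|w\|_\infty}\int\Delta(x,f(x))\,d\nu
\ge\frac{\kappa}{\|w\|_\infty\Lambda}\Big(\frac{c_1\eta}{\sqrt{\log s}}-2\kappa\eta\Big)\ge\frac{c\,\eta}{\log^3s}.
\]
This is the second inequality of the theorem. \qed

\section{Proof of Corollary~\ref{cor:ridge}}
With the stated $s$ and $\lambda$, Theorem~\ref{thm:approx} gives $\E\|\tfH-\fH\|^2=O(\lambda^{2r})$. Condition on the features. Let $\Sigma=\E[\phi_s(x)\phi_s(x)^\top]$, let $\hat\Sigma$ be its empirical version, and put $\Sigma_\lambda=\Sigma+\lambda I$. The normal equations give
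\[
(\hat\Sigma+\lambda I)(\tilde\beta^\lambda-\tb)=Z,\qquad Z=\frac1n\sum_j\big(y_j-\tfH(x_j)\big)\phi_s(x_j)-\lambda\tb,\qquad \E Z=0 .
\]
The operators $\Sigma$ and $L_s$ have the same nonzero eigenvalues, and $\|\phi_s(x)\|_2=1$. If $C_y$ bounds the conditional variance, then
\[
\E\|\Sigma_\lambda^{-1/2}Z\|_2^2\le\frac{C_y\Tr[L_s(L_s+\lambda I)^{-1}]}n+\frac{\|\tfH-\fH\|^2}{n\lambda}.
\]
By Jensen's inequality, the mean of the right side over the features is $O(d(\lambda)/n+\lambda^{2r})=O(\lambda^{2r})$.

Apply Lemma~\ref{lma:learn}(ii), with $b=2/\lambda$, to the matrices $\Sigma_\lambda^{-1/2}(\phi_s(x_j)\phi_s(x_j)^\top+\lambda I)\Sigma_\lambda^{-1/2}$. It shows that $\hat\Sigma+\lambda I\succeq\Sigma_\lambda/2$, except with probability $2se^{-n\lambda/16}\to0$. On this event, $\|\tilde f^\lambda-\tfH\|\le2\|\Sigma_\lambda^{-1/2}Z\|_2$. Markov's inequality completes the proof. \qed

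\section{Restriction, Stability and Concentration Inequalities}
We collect the published results used above.

\begin{lma}\label{lma:restr}
Let $\sigma$ be the uniform distribution on $\Sp^{D-1}$, $D\ge2$. For complex $g\in L_2(\sigma)$, write $\hat g(\xi)=\int e^{\mathrm i\xi^\top x}g\,d\sigma$, and let $\hat\sigma$ be the transform of $g=1$.
\begin{itemize}
\item[(i)] \citep[Chapter VIII]{stein} $|\hat\sigma(\xi)|\le C(1+\|\xi\|_2)^{-(D-1)/2}$.
\item[(ii)] (Stein--Tomas theorem; \citealp[Chapter IX]{stein}) $\|\hat g\|_{L_a(\R^D)}\le C\|g\|_{L_2(\sigma)}$ for $a=2(D+1)/(D-1)$.
\item[(iii)] \citep[Theorem 1.4 and Remark 1.10]{du21} Let $D=3$, and let $H\ge0$ satisfy $\int_{B(\xi,\rho)}H\le\rho^2$ for all $\xi\in\R^3$ and $\rho\ge1$. Then, for every $\epsilon>0$ and every ball $B$ of radius $\rho_0>1$,
\[
\Big(\int_B|\hat g|^3H\Big)^{1/3}\le C_\epsilon\,\rho_0^\epsilon\,\|g\|_{L_2(\sigma)} .
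\]
\end{itemize}
\end{lma}

\begin{lma}\label{lma:learn}
\begin{itemize}
\item[(i)] \citep[Corollary 13.8]{ssbd} Assume A.2 and fix a feature map with $\|\phi_s(x)\|_2\le1$. For every $\beta$ and every $\lambda>0$,
\[
\E\,\mathcal R(\tilde f^\lambda)\le\mathcal R(\phi_s^\top\beta)+\lambda\|\beta\|_2^2+\frac{2M^2}{\lambda n}.
\]
\item[(ii)] (Matrix Chernoff bound; \citealp[Theorem 5.1.1]{tropp}) Let $X_1,\dots,X_n$ be independent symmetric $m\times m$ matrices with $0\preceq X_j\preceq bI$ and $\E X_j=I$. Then $\frac1n\sum_jX_j\succeq I/2$ with probability at least $1-me^{-n/(8b)}$.
\end{itemize}
\end{lma}

\end{document}
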